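# Optimality of the Auxiliary Problem Algorithm for Strongly Monotone Operators with Prescribed Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's convergence proofs for strongly monotone operators rest on a bound on the growth of the operator. We ask whether any method beats his algorithm under such a bound. For unconstrained problems in an infinite-dimensional Hilbert space, and for every nondecreasing growth function, we determine up to an absolute factor the number of evaluations needed by the best randomized method. The condition numbers and the required error reduction are assumed to exceed an absolute constant. The algorithm with normalized steps is optimal. For modulus $a$ and growth $\|\Psi(u)\|\le \ell\|u-u^*\|$, halving the error takes order $(\ell/a)^2$ evaluations, although order $\ell/a$ suffices for subdifferentials and for $\ell$-Lipschitz operators. If a Lipschitz constant is also prescribed, it is optimal to use the better of this algorithm and the extragradient method at each scale.

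**Key Words.** Variational inequalities, strongly monotone operators, auxiliary problem principle, growth conditions, oracle complexity.

## 1. Introduction

Cohen (Ref. 1) solves strongly monotone variational inequalities through a sequence of auxiliary minimization problems. Without constraints, and with the auxiliary function $\|\cdot\|^2/2$, the iteration is

$$u^{k+1}=u^k-\epsilon^k r^k,\qquad r^k\in\Psi(u^k).\tag{1}$$

His proof for single-valued operators uses the Lipschitz condition only between an iterate and the solution $u^*$. For multivalued operators, he assumes linear growth in its place. The rate therefore depends on how fast $\Psi$ grows, and not on its continuity. If $\Psi$ has modulus $a$ and grows at most like $\ell\|u-u^*\|$, his estimate halves the error in $O(\ell^2/a^2)$ steps. We ask whether any method does better on this class.

Two known facts suggest that one might. If $\Psi$ is $\ell$-Lipschitz, extragradient and reflected methods need only $O(\ell/a)$ steps (Refs. 2–4). If $\Psi$ is a subdifferential, growth at the solution already gives $O(\ell/a)$; see Grimmer (Ref. 5) and Goujaud, Taylor, and Dieuleveut (Ref. 6) for convex minimization under such bounds. For the same reasons, the standard hard instances cannot settle the question. Those of Nemirovski and Yudin for nonsmooth minimization (Ref. 7) are subdifferentials, and those for smooth saddle problems (Ref. 8) are affine.

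The closest result we know is due to Guille-Escuret and associates (Ref. 9). They prove that the gradient method is exactly optimal when both the monotonicity inequality and the Lipschitz inequality are required only at $u^*$. Their class contains nonmonotone operators, so their bound says nothing about Cohen's class.

We show that the square cannot be removed for monotone operators, even for convex-concave saddle problems. More generally, for unconstrained problems in Hilbert space, Theorems 2.1 and 3.1 give the order of the complexity for any growth function, with or without a prescribed Lipschitz constant. The lower bound needs infinite dimension and condition numbers above an absolute constant. For superlinear growth, the answer is smaller than Cohen's estimate predicts. Section 4 treats his hypothesis for multivalued operators in its original form.

Several ingredients are borrowed. Normalized steps go back to Shor (Ref. 10). Hiding coordinates behind a smoothed maximum of shifted affine functions comes from Refs. 7 and 11, and chains of coordinates are used as in Ref. 12. The new ingredient is a hidden coordinate that controls the size of the nonsmooth part and switches it off near the solution. It was suggested by the augmented Lagrangian (Ref. 13) and by the homogenization of monotone maps of Andersen and Ye (Ref. 14).

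## 2. Algorithm for Operators with Prescribed Growth

### 2.1. Basic Definitions

Let $U$ be a separable, infinite-dimensional real Hilbert space. Let $a,R>0$ and $L\in[a,+\infty]$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. We denote by $\mathcal C(a,\omega,L,R)$ the class of operators $\Psi$ on $U$, with nonempty values, that satisfy the following assumptions:

(A1) $\langle r-r',u-u'\rangle\ge a\|u-u'\|^2$ whenever $r\in\Psi(u)$ and $r'\in\Psi(u')$;

(A2) $0\in\Psi(u^*)$ for some $u^*$ with $\|u^*\|\le R$;

(A3) $\|r\|\le\omega(\|u-u^*\|)$ whenever $u\ne u^*$ and $r\in\Psi(u)$;

(A4) if $L<+\infty$, then $\Psi$ is single-valued and $L$-Lipschitz.

A *method* is a sequence of measurable maps $u^k=M_k(\xi,r^0,\dots,r^{k-1})$, $k\ge0$. Here $\xi$ is a random seed and $r^i\in\Psi(u^i)$, so $u^k$ costs $k$ evaluations. The method may know all the parameters of the class.

We define the condition number at distance $s$ by

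$$\kappa(s)=\inf_{0<\rho\le s}\frac{as+\omega(\rho)}{a\rho}.\tag{2}$$

For an accuracy $\delta\in(0,R)$, we set

$$q(s)=\min\{\kappa(s)^2,\,L/a\},\qquad I=\int_\delta^R q(s)\,\frac{ds}{s}.\tag{3}$$

Clearly $\kappa\ge1$, and $\kappa(s)/s$ is nonincreasing. The substitution $\rho=\theta s$ shows that $s\kappa(s)$ is nondecreasing. Hence

$$q\ge1,\qquad s^2q(s)\ \text{is nondecreasing},\qquad q(s)/s^2\ \text{is nonincreasing}.\tag{4}$$

### 2.2. General Algorithm

**Lemma 2.1.** Let $\Psi\in\mathcal C(a,\omega,L,R)$, $r\in\Psi(u)$, $x=u-u^*$, and $s=\|x\|>0$. Then

$$\langle r,x\rangle\ge \frac{s\|r\|}{2\kappa(s)}.\tag{5}$$

**Proof.** By (A1), $\langle r,x\rangle\ge as^2$, so $r\neq0$. For $0<\rho\le s$, put $x'=\rho r/\|r\|$ and pick $r'\in\Psi(u^*+x')$. From $\langle r-r',x-x'\rangle\ge0$ and (A3),

$$\rho\|r\|\le\langle r,x\rangle+2s\,\omega(\rho)\le 2\langle r,x\rangle\,\frac{as+\omega(\rho)}{as}.$$

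It remains to optimize over $\rho$. □

The algorithm starts from $u^0=0$ and $s_0=R$. Its step $k$ is as follows.

(i) If $\kappa(s_k)^2\le L/a$, apply (1) with $\epsilon^k=s_k/(2\kappa(s_k)\|r^k\|)$. If $r^k=0$, stay at $u^k$.

(ii) Otherwise, take the extragradient step
$$\bar u=u^k-\Psi(u^k)/2L,\qquad u^{k+1}=u^k-\Psi(\bar u)/2L.$$

(iii) Set $s_{k+1}^2=s_k^2\,[1-1/(4q(s_k))]$.

When $L=+\infty$, case (ii) never occurs.

**Theorem 2.1.** For every $\Psi\in\mathcal C(a,\omega,L,R)$, we have $\|u^k-u^*\|\le s_k$ for all $k$. The accuracy $\delta$ is reached after at most $16I+2$ evaluations.

**Proof.** Write $x^k=u^k-u^*$ and $s=\|x^k\|$, and assume that $s\le s_k$.

In case (i), let $\kappa_k=\kappa(s_k)$. By (5) and the inequality $s\kappa(s)\le s_k\kappa_k$,

$$\|x^{k+1}\|^2\le s^2\Big(1-\frac1{2\kappa_k^2}\Big)+\frac{s_k^2}{4\kappa_k^2}\le s_{k+1}^2 .$$

This also holds when $s=0$.

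In case (ii), expanding the square gives the classical estimate

$$\begin{aligned}\|x^{k+1}\|^2&=s^2-\frac1L\langle\Psi(\bar u),\bar u-u^*\rangle-\|\bar u-u^k\|^2+\frac{\|\Psi(\bar u)-\Psi(u^k)\|^2}{4L^2}\\&\le s^2-\frac a{2L}\big(\|\bar u-u^*\|^2+\|\bar u-u^k\|^2\big)\le\Big(1-\frac a{4L}\Big)s^2\le s_{k+1}^2 .\end{aligned}$$

Finally, (4) gives

$$\int_{s_{k+1}}^{s_k}q(s)\frac{ds}s\ge\frac{q(s_k)}{s_k^2}\int_{s_{k+1}}^{s_k}s\,ds=\frac18 .$$

Thus $s_k<\delta$ once $k>8I$. Each step costs at most two evaluations. □

**Remark 2.1.** Suppose that $\omega(s)/s$ is nonincreasing and at least $2a$. Then $\kappa(s)=1+\omega(s)/(as)$, and normalization is unnecessary. Indeed, the step $\epsilon^k=as_k^2/\omega(s_k)^2$ in (1) multiplies the bound $s_k^2$ by $1-a^2s_k^2/\omega(s_k)^2$. This is Cohen's estimate (17) in Ref. 1. For $\omega(s)=\ell s$, it uses the constant step $a/\ell^2$.

**Remark 2.2.** Suppose that $\Psi=\partial J$ with $J$ convex. With the notation of Lemma 2.1,

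$$J(u^*)+\langle r,x'-x\rangle\le J(u^*+x')\le J(u^*)+\rho\,\omega(\rho).$$

Hence (5) holds with $\kappa$ replaced by

$$\kappa_0(s)=\inf_{0<\rho\le s}\frac{as^2+\rho\,\omega(\rho)}{as\rho}.$$

This function has the same monotonicity properties as $\kappa$, so Theorem 2.1 holds with $\kappa_0$. For $\omega(s)=\ell s$, we get $\kappa_0^2=4\ell/a$.

## 3. Lower Bound for All Methods

### 3.1. Main Result

**Theorem 3.1.** There are absolute constants $C_0,c_0>0$ with the following properties. Assume that $\omega(s)\ge C_0as$ for all $s$, that $L\ge C_0a$, and that $\delta\le R/C_0$.

(i) For every method, there is a single-valued continuous $\Psi\in\mathcal C(a,\omega,L,R)$ such that, with probability at least $1/2$,
$$\|u^k-u^*\|>\delta\qquad\text{for all }k\le c_0I .$$

(ii) Suppose moreover that $L=+\infty$ and $U=U_1\times U_2$, with both factors infinite-dimensional. Then one may take $\Psi=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$, where $\mathcal L$ is convex-concave and continuously differentiable.

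The proof uses two lemmas.

### 3.2. Chains

We number the coordinates of $\mathbb R^{D+1}$ from $0$ to $D$. Let $P_k$ be the projection on the coordinates $0,\dots,k$. A continuous map $F$ of $\mathbb R^{D+1}$ into itself is a *$\zeta$-chain* if, for every $k$,

$$|v_j|\le\zeta\ \text{ for all }j\ge k\quad\Longrightarrow\quad F(v)=F(P_kv)=P_kF(v).\tag{6}$$

A $\zeta$-chain is also a $\zeta'$-chain for $0<\zeta'<\zeta$.

**Lemma 3.1.** Let $F$ be a $\zeta$-chain with $\zeta>0$, and let a method be given. There are orthonormal vectors $e_0,\dots,e_D$ in $U$ with the following property. Put $Ev=\sum v_je_j$ and

$$\Psi(u)=u+EF(E^*u).\tag{7}$$

Then, with probability at least $1/2$, the method applied to $\Psi$ satisfies $|\langle u^i,e_j\rangle|\le\zeta$ for all $i\le j\le D$. Each $e_j$ may be chosen in a prescribed infinite-dimensional closed subspace.

**Proof.** We construct the vectors together with a fictitious run $(\tilde u^k,\tilde r^k)$. Suppose that this has been done up to index $k-1$, and put $\tilde u^k=M_k(\xi,\tilde r^0,\dots,\tilde r^{k-1})$.

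Take an orthonormal sequence in the prescribed subspace, orthogonal to $e_0,\dots,e_{k-1}$. Its inner products with $\tilde u^0,\dots,\tilde u^k$ tend to zero for every $\xi$, hence in probability. So one of its members, which we call $e_k$, satisfies

$$\operatorname{Prob}\Big(\max_{i\le k}|\langle\tilde u^i,e_k\rangle|>\zeta\Big)\le\frac1{2(D+1)} .$$

Set $\tilde r^k=\tilde u^k+EP_kF(P_kE^*\tilde u^k)$. This involves only $e_0,\dots,e_k$.

With probability at least $1/2$, none of the $D+1$ exceptional events occurs. In that case, (6) gives $\tilde r^k=\Psi(\tilde u^k)$ for all $k\le D$, and the fictitious run is the true one. □

### 3.3. Elementary Block

Fix an integer $n\ge36$ and a number $h\in[1/2,2]$. Put $m=\sqrt n$ and $\eta=1/(n+1)$. For $v=(v_0,\dots,v_{n+1})$, define

$$g_k(v)=v_0-6mv_k-k\eta\quad(1\le k\le n),\qquad g_{n+1}(v)=v_0-\frac3m\sum_{k=1}^nv_k-1 .$$

Let $B$ be the linear part of $g=(g_1,\dots,g_{n+1})$. Since $m\ge6$,

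$$\|\nabla g_k\|\le7m\quad(k\le n),\qquad\|\nabla g_{n+1}\|\le m,\qquad\|B\|\le\sqrt{n+1}+6m+3\le8m .$$

Let $G:\mathbb R\to\mathbb R$ be the continuous function given by

$$G(y)=\begin{cases}-h,& y\le-2/m,\\ 0,& |y|\le1/m,\\ m,& y\ge1+1/m,\end{cases}$$

and affine on the two remaining intervals. It is nondecreasing and $2m$-Lipschitz, and $G(y)\ge\min\{my-1,m\}$.

Let $S=\{\mu\in\mathbb R_+^{n+1}:\sum\mu_k\le1\}$, with coordinates numbered from $1$. We use one of two matrices $A$:

(a) $(A\mu)_k=\mu_1+\dots+\mu_k$, in which case we set $\gamma=1/2$;

(b) $A\mu=(\eta/2)\mu$, in which case we set $\gamma=\eta/2$.

In both cases $\langle A\mu,\mu\rangle\ge\gamma\|\mu\|^2$. For $\mu\in S$, we also have

$$0\le(A\mu)_j\le1,\qquad (A\mu)_j\ge(A\mu)_i-\eta/2\quad(j>i).\tag{8}$$

Put $y=v_{n+1}-\mu_{n+1}$ and

$$\pi_k=g_k(v)-(A\mu)_k\quad(k\le n),\qquad\pi_{n+1}=g_{n+1}(v)-(A\mu)_{n+1}+G(y).$$

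The map $\mu\mapsto-\pi$ is continuous and strongly monotone. Hence there is a unique $\mu=\mu(v)\in S$ such that

$$\langle\pi,\mu'-\mu\rangle\le0,\qquad\forall\mu'\in S.\tag{9}$$

If $\mu_j>0$, then (9) implies that $\pi_j\ge0$ and that $\pi_j\ge\pi_i$ for all $i$. The *block* is the map

$$W(v)=B^T\mu(v)+(0,\dots,0,G(y)).$$

We call $v_0$ its *entrance* and $v_{n+1}$ its *exit*.

**Lemma 3.2.** (i) $W$ is monotone and $(64n/\gamma)$-Lipschitz.

(ii) $W$ is a $\zeta$-chain for $\zeta=\eta/(25m)$. It vanishes when all $|v_j|\le\zeta$.

(iii) Let $v^*=(v_0^*,3/m,\dots,3/m,1-3/m)$, where $v_0^*\ge18$. Then $W(v^*)=(1,-3/m,\dots,-3/m,-h)$. Moreover, with $d=\|v-v^*\|$,

$$\|W(v)-W(v^*)\|\le\min\{344\,(md-1/4)_+,\ 10m\}.\tag{10}$$

**Proof.** (i) Let $\Delta$ denote the difference between the values at two points. Adding the two inequalities (9) gives

$$\langle B\Delta v,\Delta\mu\rangle+\Delta G\,\Delta\mu_{n+1}\ge\gamma\|\Delta\mu\|^2 .\tag{11}$$

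Therefore

$$\langle\Delta W,\Delta v\rangle\ge\gamma\|\Delta\mu\|^2+\Delta G\,\Delta y\ge\gamma\|\Delta\mu\|^2+\frac{(\Delta G)^2}{2m}.$$

The last coordinate of $B^T\Delta\mu$ is zero, so $\|\Delta W\|^2\le64n\|\Delta\mu\|^2+(\Delta G)^2$. Hence $\|\Delta W\|^2\le(64n/\gamma)\langle\Delta W,\Delta v\rangle$, which proves (i).

(ii) Assume that $|v_j|\le\zeta$ for all $j\ge k$. Then $G(y)\le G(\zeta)=0$. The case $k=n+1$ is trivial.

If $k=0$, then $\pi_j\le7m\zeta-\eta<0$ for all $j$. So $\mu=0$ and $W(v)=0$.

Let $1\le k\le n$. For $k<j\le n$, (8) gives

$$\pi_j-\pi_k\le12m\zeta-\eta+\eta/2<0,$$

so $\mu_j=0$. Next, let $i$ minimize $v_i$ over $1\le i\le n$. Since $v_i\le v_k\le\zeta$,

$$g_{n+1}(v)\le v_0-3mv_i-(n+1)\eta\le g_i(v)+3m\zeta-\eta .$$

By (8), $\pi_{n+1}<\pi_i$. Thus $\mu_{n+1}=0$ and $G(y)=0$.

It follows that $W(v)=P_kW(v)$. It also follows that $\mu$ solves (9) restricted to the face $\mu_{k+1}=\dots=\mu_{n+1}=0$. This restricted problem has a unique solution and involves only $v_0,\dots,v_k$. The same reasoning applies to $P_kv$, so $W(v)=W(P_kv)$.

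(iii) Let $\mu^*=(0,\dots,0,1)$. At $(v^*,\mu^*)$, we have $y=-3/m$, $G(y)=-h$, and

$$\pi_k\le v_0^*-18\quad(k\le n),\qquad\pi_{n+1}\ge v_0^*-13\ge5 .$$

Suppose that $d\le1/(2m)$, and replace $v^*$ by $v$. Then $G(y)$ is unchanged, each $\pi_k$ with $k\le n$ moves by at most $7/2$, and $\pi_{n+1}$ moves by at most $1/2$. So $\mu^*$ still solves (9). This gives the value of $W(v^*)$, and it proves (10) for $d\le1/(2m)$.

For general $v$, put $t=1-\mu_{n+1}$. Since $\mu_1+\dots+\mu_n\le t$, we have $\|B^T(\mu-\mu^*)\|\le8mt$. Hence

$$\|W(v)-W(v^*)\|\le8mt+|G(y)+h|\le10m .$$

Now let $d>1/(2m)$. We claim that $t\le17d$. This is clear if $t=0$ or $d>1/8$. Otherwise, (11) gives $t\,(G(y)+h)\le8mtd$. Thus $G(y)<8md\le m$, and therefore $my-1<8md$. Since $y\ge-3/m-d+t$, we obtain $t\le9d+4/m\le17d$, as claimed.

Finally, $|G(y)+h|\le2m(d+t)$, so

$$\|W(v)-W(v^*)\|\le172\,md\le344\,(md-1/4).\qquad\square$$

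### 3.4. Proof of Theorem 3.1

Dividing $\Psi$ by $a$, we may assume that $a=1$. We first suppose only that $\omega(s)\ge s$, $L\ge1$, and $\delta<R/144$. We construct a hard operator in $\mathcal C(1,C_1\omega,C_1L,R)$, with $C_1\ge1$ absolute.

*Construction.* Put $\sigma_p=36^{-p}R$, and let $P\ge1$ be the last index with $\sigma_P>4\delta$. Put $q_p=q(\sigma_p)$ for $p\le P$, and $q_{P+1}=0$. For $1\le p\le P$, define

$$b_p=q_p-36^{-2}q_{p+1},\qquad n_p=36+\lfloor b_p/16\rfloor,\qquad m_p=\sqrt{n_p}.$$

By (4), $0\le b_p\le q_p$. A telescoping sum gives

$$\sum_{p= j}^P\sigma_p^2b_p=\sigma_j^2q_j .\tag{12}$$

Let $W_p$ be the block of type (a) with $n=n_p$, with $h=1-3/m_p+1/36$ if $p<P$, and with $h=1-3/m_P$ if $p=P$.

Place these blocks one after another in $\mathbb R^{D+1}$, where $D=\sum(n_p+1)$, so that the exit of each block is the entrance of the next. Let $Q_p$ extract the coordinates of block $p$. Define

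$$F(v)=\sum_{p=1}^P\sigma_pQ_p^TW_p(Q_pv/\sigma_p)-(19\sigma_1,0,\dots,0).$$

By Lemma 3.2(ii), $F$ is a $\zeta$-chain for some $0<\zeta\le\sigma_P/4$. Let $\Psi$ be the operator (7) supplied by Lemma 3.1.

*Assumptions (A1) and (A4).* The map $F$ is monotone, so (A1) holds. Each coordinate belongs to at most two blocks. Hence $\Psi$ is Lipschitz with constant $1+256\max n_p$. This is at most an absolute multiple of $L$, because $n_p\le36+L/16$.

*Assumption (A2).* Define $z\in\mathbb R^{D+1}$ as follows. Its first coordinate is $18\sigma_1$. The inner coordinates of block $p$ equal $3\sigma_p/m_p$, and the exit of block $p$ equals $(1-3/m_p)\sigma_p$.

Each exit is at least $\sigma_p/2=18\sigma_{p+1}$. Thus every $Q_pz/\sigma_p$ has the form required in Lemma 3.2(iii). By that lemma and the choice of $h$, we get $z+F(z)=0$. So $u^*=Ez$ is the zero of $\Psi$, and

$$\|u^*\|^2\le18^2\sigma_1^2+10\sum_p\sigma_p^2\le R^2 .$$

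*Assumption (A3).* Let $d=\|u-u^*\|>0$ and $d_p=\|Q_pE^*(u-u^*)\|$. Then $d_p\le d$ and $\sum d_p^2\le2d^2$. By (10),

$$\|\Psi(u)\|\le d+\Big(2\sum_pw_p^2\Big)^{1/2},\qquad w_p=\min\{344(m_pd_p-\sigma_p/4)_+,\ 10m_p\sigma_p\}.$$

Consider first the blocks with $\sigma_p\ge d$. Taking $\rho=d$ in (2) gives $\kappa(\sigma_p)d-\sigma_p\le\omega(d)$. Since $m_p\le6+\kappa(\sigma_p)/4$,

$$(m_pd_p-\sigma_p/4)_+\le6d_p+\frac{d_p}{4d}\big(\kappa(\sigma_p)d-\sigma_p\big)_+\le7\,\frac{d_p}d\,\omega(d).$$

These blocks therefore contribute at most an absolute multiple of $\omega(d)^2$ to $\sum w_p^2$.

The remaining blocks, if any, are those with $p\ge j$ for some $j$ with $\sigma_j<d$. By (12), (4), and the inequality $d\kappa(d)\le d+\omega(d)$,

$$\sum_{p= j}^Pm_p^2\sigma_p^2\le37d^2+\frac{d^2q(d)}{16}\le38\,\omega(d)^2 .$$

Hence $\|\Psi(u)\|\le C_1\omega(d)$, with $C_1$ absolute.

*Number of evaluations.* We have $\langle u^*,e_D\rangle\ge\sigma_P/2$. By Lemma 3.1, with probability at least $1/2$,

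$$\|u^k-u^*\|\ge\sigma_P/4>\delta\qquad\text{for all }k\le D .$$

The intervals $[\sigma_p/144,\,36\sigma_p]$, $1\le p\le P$, cover $[\delta,R]$. On the $p$th one, (4) gives $q\le144^2q_p$. So $I$ is at most an absolute multiple of $\sum q_p$. On the other hand,

$$D\ge\frac1{16}\sum b_p\ge\frac1{32}\sum q_p .$$

Thus $D\ge cI$, with $c>0$ absolute.

To obtain (i), apply this construction to $\omega/C_1$ and $L/C_1$. This substitution divides $q$, and hence $I$, by at most $C_1^2$.

*Saddle functions.* For (ii), use blocks of type (b). Only the Lipschitz constant changes, and it is now unrestricted. Let $\widehat G$ be a primitive of $G$. Then (9) is the optimality condition for

$$\mathcal L_W(v)=\max_{\mu\in S}\Big\{\langle\mu,g(v)\rangle-\frac\eta4\|\mu\|^2-\widehat G(v_{n+1}-\mu_{n+1})\Big\}.$$

This function is convex in $(v_0,\dots,v_n)$. It is concave in $v_{n+1}$, being a partial maximum of a jointly concave function. The maximizer is unique, so $\mathcal L_W$ is continuously differentiable. The block $W$ is its gradient with the sign of the last coordinate reversed.

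In Lemma 3.1, choose the entrance and the inner vectors of block $p$ in $U_1$ for odd $p$ and in $U_2$ for even $p$. Choose the last exit in the factor opposite to that of block $P$. Then $\Psi$ derives from the convex-concave function

$$\frac12\|u_1\|^2-\frac12\|u_2\|^2-19\sigma_1\langle u,e_0\rangle+\sum_p(-1)^{p-1}\sigma_p^2\,\mathcal L_{W_p}(Q_pE^*u/\sigma_p).\qquad\square$$

**Remark 3.1.** Under the hypotheses of Theorem 3.1, the optimal number of evaluations is of order $I$. For $\omega(s)=\ell s$, this is

$$\min\{\ell^2/a^2,\ L/a\}\,\log(R/\delta).$$

So Cohen's constant-step algorithm is optimal in order, even among Lipschitz operators, as soon as $L\ge\ell^2/a$. For $\omega(s)=\ell s+M$ with $\ell\ge C_0a$, and $L=+\infty$, the order is

$$(\ell/a)^2\log(R/\delta)+M^2/(a\delta)^2 .$$

**Remark 3.2.** Let $L=+\infty$ and $\omega(s)=C_0as+\ell s^\nu$, with $\nu\ge0$ fixed. Put $\chi=\ell s^{\nu-1}/a$, and suppose that $\chi\ge1$. Up to factors depending on $\nu$,

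$$\kappa(s)^2\asymp\chi^{2/\max\{1,\nu\}},\qquad\kappa_0(s)^2\asymp\chi^{2/(1+\nu)}.$$

For $\nu>1$, the optimal cost of halving the error is thus below the value $\chi^2$ suggested by the estimate of Remark 2.1. The gap between the exponents for general operators and for subdifferentials is largest at $\nu=1$, the case of linear growth.

**Remark 3.3.** Apply Lemma 3.1 with $\zeta/2$ in place of $\zeta$. Then $\Psi$ agrees with the truncated operator on a neighborhood of each query. The lower bound therefore persists if the method also receives derivatives, or any other local information.

## 4. Case of Linear Growth Measured from the Origin

For multivalued operators, Ref. 1 assumes that

$$\|r\|\le\alpha\|u\|+\beta,\qquad\forall u,\ \forall r\in\Psi(u).\tag{13}$$

This bound is not centered at the solution, so Theorem 3.1 does not apply to it. Let $\mathcal G$ be the class of operators on $U$ with nonempty values that satisfy (A1) and (13) and have a zero $u^*$. Comparing $0$ with $u^*$ in (A1) gives $\|u^*\|\le\beta/a$.

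**Theorem 4.1.** Assume that $\alpha\ge5a$ and $\beta>0$.

(i) For $\Psi\in\mathcal G$, iteration (1) with $u^0=0$ and $\epsilon^k=2/(ak+4\alpha^2/a)$ satisfies
$$\|u^k-u^*\|^2\le\frac{32\,\alpha^2\beta^2}{a^4k},\qquad k\ge1 .$$

(ii) Let $0<\delta\le\beta/(20a)$. For every method, there is a single-valued continuous $\Psi\in\mathcal G$ such that, with probability at least $1/2$,
$$\|u^k-u^*\|>\delta\qquad\text{for all }k\le\frac{\alpha^2\beta^2}{20000\,a^4\delta^2}.$$

(iii) If $\Psi\in\mathcal G$ is the subdifferential of a convex function $J$, then iteration (1) with $u^0=0$ and $\epsilon^k=1/(ak+4\alpha)$ satisfies
$$\|u^k-u^*\|^2\le\frac{80\,\alpha\beta^2}{a^3k},\qquad k\ge1 .$$

**Proof.** By scaling, we may take $a=\beta=1$. Write $x^k=u^k-u^*$. By (A1),

$$\|x^{k+1}\|^2\le(1-2\epsilon^k)\|x^k\|^2+(\epsilon^k)^2\|r^k\|^2 .\tag{14}$$

(i) By (13), $\|r^k\|^2\le2\alpha^2\|x^k\|^2+8\alpha^2$. Since $2\alpha^2\epsilon^k\le1$,

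$$\|x^{k+1}\|^2\le(1-\epsilon^k)\|x^k\|^2+8\alpha^2(\epsilon^k)^2 .$$

Induction gives $\|x^k\|^2\le32\alpha^2/(k+4\alpha^2)$.

(ii) Put $\lambda=\alpha/5\ge1$ and $n=\lceil\lambda^2/(400\delta^2)\rceil$. Then $\lambda^2\le n\le\lambda^2/(200\delta^2)$.

Let $\eta>0$ be small. For $v\in\mathbb R^{n+1}$, let $\mu$ be the unique solution of (9) on the set $S\subset\mathbb R^n$, now with

$$\pi_k=v_0-t-v_k-k\eta-\frac\eta2\mu_k,\qquad t=\sum_k\mu_k .$$

Define

$$W(v)=(v_0-t,-\mu_1,\dots,-\mu_n),\qquad F=\lambda W-(1,0,\dots,0).$$

Adding two inequalities (9) gives

$$\langle\Delta W,\Delta v\rangle\ge(\Delta v_0-\Delta t)^2+\frac\eta2\|\Delta\mu\|^2 .$$

Thus $W$ is monotone and Lipschitz.

Take $\zeta=\eta/5$, and suppose that $|v_j|\le\zeta$ for all $j\ge k$. If $k=0$, then all $\pi_j<0$. If $k\ge1$, then $\pi_j-\pi_k\le2\zeta-\eta/2<0$ for $j>k$. In both cases $\mu_j=0$ for $j>k$. As in Lemma 3.2(ii), $F$ is therefore a $\zeta$-chain. Let $\Psi$ be given by Lemma 3.1.

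If $t>0$, some $\pi_k$ is nonnegative, so $t\le v_0-v_k\le\sqrt2\|v\|$. Hence $\|W(v)\|\le|v_0|+2t\le4\|v\|$ for all $v$. This gives (13), since $1+4\lambda\le\alpha$.

To locate the zero of $\Psi$, consider the linear system in $(v,\mu)$

$$v_0+\lambda(v_0-t)=1,\qquad v_k=\lambda\mu_k,\qquad\pi_k=0\qquad(1\le k\le n).$$

For $\eta=0$, it has a unique solution, with

$$\mu_k=t/n,\qquad t=(1+\lambda/n+\lambda^2/n)^{-1}\in[1/3,1).$$

For small $\eta>0$, its solution therefore satisfies $\mu\in S$ and $v_k\ge\lambda/(4n)$ for $1\le k\le n$. It then yields the zero $u^*=Ev$ of $\Psi$. We also take $\eta$ so small that $\zeta\le\lambda/(8n)$.

On the event of Lemma 3.1, and for $k\le n/2$, at least $n/2$ coordinates of $u^k-u^*$ have absolute value at least $\lambda/(8n)$. Thus $\|u^k-u^*\|^2\ge\lambda^2/(128n)>\delta^2$. Finally, $n/2\ge\alpha^2/(20000\delta^2)$.

(iii) By (13) and strong convexity,

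$$J(w)\le J(0)+\|w\|+\frac\alpha2\|w\|^2,\qquad J(u)\ge J(0)-\frac12 .$$

For $r\in\partial J(u)$, the subgradient inequality at $w=r/(2\alpha)$ then gives

$$\|r\|^2\le4\alpha\,(1+\langle r,u\rangle).\tag{15}$$

By (A1), we also have $\langle r,u\rangle\ge(\|u\|^2-1)/2$. Since $4\alpha\epsilon^k\le1$, these two inequalities imply

$$\|u^{k+1}\|^2\le(1-\epsilon^k/2)\|u^k\|^2+3\epsilon^k/2 .$$

So $\|u^k\|^2\le3$ for all $k$.

Put $j=k+4\alpha=1/\epsilon^k$. Then

$$\langle r^k,u^k\rangle=\frac j2\big(\|u^k\|^2-\|u^{k+1}\|^2\big)+\frac{\|r^k\|^2}{2j}.$$

Insert this in (15) and sum by parts. This gives $\sum_{k<N}\|r^k\|^2\le20\alpha N$. Now multiply (14) by $j(j-1)$ and sum over $k<N$. We obtain

$$(N+4\alpha-1)(N+4\alpha-2)\,\|x^N\|^2\le16\alpha^2+20\alpha N,$$

and (iii) follows. □

**Remark 4.1.** The steps in (i) and (iii) are square summable but not summable, as Ref. 1 requires. Their initial sizes, of order $a/\alpha^2$ and $1/\alpha$, correspond to the two step conditions compared in Remark 2.1 of Ref. 1. By (ii) and (iii), the factor $\alpha/a$ between the resulting complexities cannot be removed by changing the method.

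## 5. Conclusions

For unconstrained strongly monotone problems in an infinite-dimensional Hilbert space, with condition numbers and error reduction above an absolute constant, the integral (3) gives the order of the oracle complexity for every growth function. When growth is the only regularity assumed, the Euclidean auxiliary problem algorithm with suitable steps is optimal up to an absolute factor. In particular, its quadratic dependence on the condition number under linear growth cannot be avoided.

We have not optimized the constants. We have also not determined the complexity of saddle problems when $L$ is finite, the effect of constraints under superlinear growth, or the analog of (3) in Banach spaces.
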